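\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{The Quantum Hamming Bound for Two Errors\\ Is Sharp to First Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

The quantum Hamming bound forces a double error-correcting code on $n$ qudits of
dimension $q$ to have at least $2\log_q n$ redundant qudits. This note shows
that the coefficient $2$ is attained for every integer $q\ge2$. We construct
pure codes of distance at least five and redundancy
$2\log_q n+O(q^3\sqrt{\log_q n})$ at every length for which $\log_q n$ exceeds
an absolute constant times $q^6$. These codes need not be stabilizer codes. We
also determine, to first order in the exponent, the maximal length of a double
error-correcting code with a given large redundancy.

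\section{Bounds on Quantum Codes}

Let $q\ge2$ be an integer, not necessarily a prime power, and let
$\omega=e^{2\pi i/q}$. On $\mathbb{C}^q$ put $X|j\rangle=|j+1\rangle$ and
$Z|j\rangle=\omega^j|j\rangle$ for $j\in\Z_q$. An \emph{error} on $n$ qudits is
an operator $X^uZ^v$ with $u,v\in\Z_q^n$. Its \emph{weight} is the number of
indices $i$ with $(u_i,v_i)\ne(0,0)$.

An $((n,K,d))_q$ code is a $K$-dimensional subspace of
$(\mathbb{C}^q)^{\otimes n}$, with projector $P$, such that $PEP$ is a multiple
of $P$ for every error $E$ of weight less than $d$. Thus $d$ is always a lower
bound on the distance. The code is \emph{pure} if $PEP=0$ for all these errors
other than the identity. Its \emph{redundancy} is $n-\log_qK$. We write
$r_q(n,d)$ for the least redundancy of an $((n,K,d))_q$ code with $K>1$.
Logarithms without a base are natural.

\begin{theorem}[Quantum Hamming Bound \cite{zc2,zcq}]\label{th:hamming}
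Every $((n,K,d))_q$ code with $K>1$, pure or not, satisfies
\begin{equation}\label{eq:hamming}
K\sum_{i=0}^{\lfloor(d-1)/2\rfloor}\binom ni(q^2-1)^i\le q^n .
\end{equation}
\end{theorem}

For pure codes this is a dimension count. Degenerate double error-correcting
stabilizer codes were treated by Gottesman~\cite{gottesman97} in the binary case
and by Aly~\cite{aly07} in the nonbinary case. Li and Xing~\cite{lixing} covered
every fixed distance at large length. Zhang and Chen~\cite{zc2,zcq} proved the
general statement, and Grishin and Zabokritskiy~\cite{gz} strengthened it.

We ask whether the bound for $d=5$ describes the best long codes. Equality does
not occur for pure codes of prime power dimension~\cite{perfect}. Random codes
come close to the bound, but they correct errors only
approximately~\cite{mtw}. For exact codes, the first question is the coefficient
of $\log_qn$ in $r_q(n,5)$, which is at least $2$ by \eqref{eq:hamming}.

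The usual stabilizer construction~\cite{ketkar06} starts from a linear code over
$\F_{q^2}$ and inherits its coefficient. Extended BCH codes have coefficient
$3$. Over $\F_4$, the codes of Dumer and Zinoviev~\cite{dz} have coefficient
$2$. Over larger fields, the best linear codes that we know of are those of
Dumer~\cite{dumer}, with coefficient $7/3$; see the survey in~\cite{yd}. Our
main result closes the gap in every dimension.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. For all integers
$q\ge2$ and $n$ with $\log_qn\ge Cq^6$, there is a pure $((n,K,5))_q$ code of
redundancy at most $2\log_qn+Cq^3\sqrt{\log_qn}$. Consequently, in this range,
\begin{equation}\label{eq:main}
2\log_qn\;\le\;r_q(n,5)\;\le\;2\log_qn+Cq^3\sqrt{\log_qn}.
\end{equation}
\end{theorem}

In particular $r_q(n,5)=(2+o(1))\log_qn$ for every fixed $q$. The same holds
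when $q$ grows with $n$, provided that $q^6=o(\log_qn)$.

The closest earlier result is classical. Yekhanin~\cite{yekhanin} recently
constructed nonlinear codes of distance $d\ge4$ and coefficient $d-3$ over every
fixed alphabet. For fixed $q$, the quantum coefficient $2$ can be deduced from
his theorem, as the Appendix shows. Our proof is self-contained, but its
ingredients have the following sources.
\begin{itemize}
\item The passage from classical to quantum codes is a case of generalized
concatenation~\cite{gcqc} of codeword stabilized codes~\cite{cws}.
\item The fact that the words of weight four that pass two moment checks lie on
lines is due to Dumer~\cite{dumer}; see also~\cite{yd}.
\item Excluding such configurations by a real sphere goes back to
Behrend~\cite{behrend} and Ruzsa~\cite{ruzsa}. Lifting moment configurations to
the reals in order to build codes is the method of~\cite{yekhanin}.
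\end{itemize}
The explicit dependence on $q$ comes from two observations. Only $O(q^6)$
configurations have to be excluded, and one restriction on the digits lifts all
of them at once.

\section{The Bound Is Sharp to First Order for Distance $d=5$}

We first need a basis that is permuted by errors up to phases, and in which no
error of small weight fixes a basis vector. The usual graph basis has this
property when the graph has no short cycles.

\begin{lemma}\label{lem:graph}
Let $\Gamma$ be a simple graph on $n$ vertices with adjacency matrix $M$. Assume
that $\Gamma$ has no cycle of length $3$ or $4$, and that all degrees are at
least $d-1$. Then $(\mathbb{C}^q)^{\otimes n}$ has an orthonormal basis
$\{\psi_c:c\in\Z_q^n\}$ such that
\begin{enumerate}
\item[i)] $X^uZ^v\psi_c$ is a multiple of $\psi_{c+v-Mu}$;
\item[ii)] $v-Mu\ne0$ whenever $X^uZ^v$ has weight between $1$ and $d-1$.
\end{enumerate}
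\end{lemma}

\begin{proof}
Let $f(z)=\sum z_iz_j$, summed over the edges $\{i,j\}$ of $\Gamma$, and put
\[
\psi_c=q^{-n/2}\sum_{z\in\Z_q^n}\omega^{f(z)+c\cdot z}|z\rangle .
\]
These vectors are orthonormal by the orthogonality of characters. Part i)
follows from $f(z-u)=f(z)-z\cdot Mu+f(u)$.

For ii), suppose that $v=Mu$ and $(u,v)\ne(0,0)$. Then the support $U$ of $u$ is
nonempty. Fix $i\in U$. Since there are no short cycles, each $j\in
U\setminus\{i\}$ is equal or adjacent to at most one neighbor of $i$. Hence at
least $d-|U|$ neighbors $h$ of $i$ lie outside $U$ and have no neighbor in $U$
other than $i$. For each of them $v_h=u_i\ne0$. So the weight of $X^uZ^v$ is at
least $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For $d=5$ the sum in \eqref{eq:hamming} is at least $n^2$, which gives the lower
bound in \eqref{eq:main}. It remains to construct the code.

\emph{Blocks.} The Robertson graph~\cite{robertson} has $19$ vertices, and the
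incidence graph of the projective plane of order $3$ has $26$. Both are
$4$-regular and have no cycle of length $3$ or $4$. Fix an ordering of the
vertices of each. Every $n\ge450$ is a sum of terms equal to $19$ or $26$, so we
may take $\Gamma$ to be a disjoint union of copies of these two graphs. Call the
copies \emph{blocks}, and let $N\le n$ be their number. We use the basis of
Lemma~\ref{lem:graph} with $d=5$.

Put $Q=q^{26}$. For $c\in\Z_q^n$, read the entries of $c$ in block $j$ as the
base-$q$ digits of an integer $y_j(c)$. Then $0\le y_j(c)<Q$, and these integers
determine $c$. An error that takes the label $c$ to $c'=c+v-Mu$ changes $y_j$
only if it acts nontrivially on block $j$.

Let $\mathcal A$ be the set of all nonzero differences $y_j(c')-y_j(c)$ caused
by errors of weight one. There are $19+26$ choices for the vertex in one of the
two graphs, and fewer than $q^2$ choices for the error on it. Such an error
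changes at most five digits. A digit that is shifted by $s\in\{1,\dots,q-1\}$
modulo $q$ changes by $s$ or by $s-q$. Therefore
\[
|\mathcal A|\le45\cdot2^5q^2=1440q^2,
\qquad 0<|a|<Q\quad\text{for all }a\in\mathcal A .
\]

\emph{Locators.} Put
\[
J=(1440q^2)^3,\qquad \beta=\log(64JQ^3),\qquad T=\sqrt{J\beta\log n}.
\]
Since $\beta=O(\log q)$, the hypothesis on $n$ gives $\log n\ge10^4J\beta$ when
$C$ is large enough. By Lemmas~\ref{lem:locators} and~\ref{lem:parameters},
proved below, there are a prime $p\ge64JQ^3$, an integer $m$ and distinct
elements $x_1,\dots,x_N\in\F_{p^m}$ with two properties. First,
\begin{equation}\label{eq:syndromes}
p^{2m+1}\le n^2e^{52T}.
\end{equation}
Second, no four of the $x_j$ satisfy the system \eqref{eq:system} with
coefficients in $\mathcal A$.

\emph{The code.} Define the syndrome of a label $c$ to be
\[
\Bigl(\sum_jy_j(c),\ \sum_jy_j(c)\,x_j,\ \sum_jy_j(c)\,x_j^2\Bigr)
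\in\F_p\times\F_{p^m}\times\F_{p^m}.
\]
Let $\mathcal C\subseteq\Z_q^n$ be a largest set of labels with a common
syndrome. Our code is the span of the $\psi_c$ with $c\in\mathcal C$. By
\eqref{eq:syndromes}, its dimension satisfies
\[
K\ge q^n n^{-2}e^{-52T}.
\]
This exceeds $1$ because $T\le(\log n)/100$. Since
$T/\log q=O(q^3\sqrt{\log_qn})$, the redundancy is as claimed.

\emph{The distance.} Let $E=X^uZ^v$ have weight between $1$ and $4$. Suppose
that $\langle\psi_{c'},E\psi_c\rangle\ne0$ for some $c,c'\in\mathcal C$. By
Lemma~\ref{lem:graph}, $c'=c+v-Mu$ and $c'\ne c$. So between one and four of the
integers $a_j=y_j(c')-y_j(c)$ are nonzero. These stay nonzero modulo $p$,
because $|a_j|<Q<p$. The equality of the two syndromes says that
\[
\sum_ja_j=\sum_ja_jx_j=\sum_ja_jx_j^2=0\quad\text{in }\F_{p^m}.
\]
If at most three $a_j$ are nonzero, this contradicts the invertibility of a
Vandermonde matrix. If four are nonzero, then $E$ acts on exactly one qudit in
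each of four blocks, so these four $a_j$ belong to $\mathcal A$. Their sum is
divisible by $p$ and has absolute value less than $4Q<p$, so it is zero in $\Z$.
This contradicts the choice of the locators. Hence $PEP=0$, and the code is a
pure $((n,K,5))_q$ code.
\end{proof}

We now prove the two lemmas that were used.

\begin{lemma}\label{lem:locators}
Let $Q\ge2$ and $J\ge1$ be integers. Let $\mathcal A$ be a set of nonzero
integers of absolute value less than $Q$, with $|\mathcal A|^3\le J$. Let
$p\ge64JQ^3$ be prime and let $m\ge1$ be odd. Then there is a set
$\mathcal X\subseteq\F_{p^m}$ with
\begin{equation}\label{eq:size}
|\mathcal X|\ge\Bigl(\frac{p}{64JQ^3}\Bigr)^m(4mp^2)^{-(4J+1)}
\end{equation}
such that the system
\begin{equation}\label{eq:system}
\sum_{i=1}^4a_i=0\ \text{ in }\Z,\qquad
\sum_{i=1}^4a_ix_i=\sum_{i=1}^4a_ix_i^2=0\ \text{ in }\F_{p^m}
\end{equation}
has no solution with $a_1,\dots,a_4\in\mathcal A$ and distinct
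$x_1,\dots,x_4\in\mathcal X$.
\end{lemma}

\begin{proof}
Write $[z]\in\{0,\dots,p-1\}$ for the residue of $z$ modulo $p$, taken
entrywise for vectors. Put
\[
L=\Bigl\lfloor\frac{p}{16JQ^3}\Bigr\rfloor\ge\frac{p}{32JQ^3},
\qquad G=2Q^3L .
\]

\emph{Step 1: the set.} Let $\Lambda\subseteq\F_p$ consist of all products
$(a_1+a_2)t$, where $a_1,\dots,a_4\in\mathcal A$ have sum zero, $a_1+a_2\ne0$,
and $t\in\F_p$ satisfies $t^2=a_1a_2a_3a_4$. Then $|\Lambda|\le2J$. Also
$0\notin\Lambda$, because $p>2Q$.

Call an integer $z$ \emph{good} if
\begin{equation}\label{eq:good}
G\le[\lambda z]<p-G\qquad\text{for every }\lambda\in\Lambda .
\end{equation}
At most $2J\cdot2G\le p/2$ residue classes fail this condition. By averaging,
some interval $\{h,\dots,h+L-1\}$ with $0\le h<p$ contains at least $L/2$ good
integers. Let $I$ be the set of these integers.

For $\xi\in I^m$, record the Euclidean inner products
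\begin{equation}\label{eq:record}
\xi\cdot\xi,\qquad \xi\cdot[\lambda\xi],\qquad
[\lambda\xi]\cdot[\lambda\xi]\qquad(\lambda\in\Lambda).
\end{equation}
The record consists of at most $4J+1$ integers, each in $[0,4mp^2)$. Take a
largest subset of $I^m$ on which the record is constant. Let $\mathcal X$ be its
reduction modulo $p$, where $\F_p^m$ is identified with $\F_{p^m}$ by a basis.
Reduction is injective on $I^m$, so \eqref{eq:size} holds.

\emph{Step 2: two uses of an identity.} Suppose that \eqref{eq:system} has a
solution of the stated kind, and let $\xi_i\in I^m$ be the lift of $x_i$. The
numbers $a_2,a_3,a_4$ cannot all equal $-a_1$, so after reordering we may assume
that $A=a_1+a_2\ne0$. Put
\[
D=a_1a_2a_3a_4,\qquad u=\xi_1-\xi_2,\qquad v=\xi_3-\xi_4 .
\]
The vector $\sum_ia_i\xi_i=\sum_ia_i(\xi_i-\xi_4)$ is divisible by $p$, and its
entries have absolute value less than $3QL<p$. So it is zero, which we may
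write as
\begin{equation}\label{eq:linear}
A(\xi_2-\xi_3)=a_4v-a_1u .
\end{equation}
Also $\sum_ia_i\,\xi_i\cdot\xi_i=0$, since the record is constant.

Now consider the identity
\[
a_1a_2(x_1-x_2)^2=(a_1+a_2)(a_1x_1^2+a_2x_2^2)-(a_1x_1+a_2x_2)^2 .
\]
By \eqref{eq:system}, each of the three sums on the right changes sign when the
indices $1,2$ are replaced by $3,4$. Hence
\begin{equation}\label{eq:quadratic}
a_1a_2(x_1-x_2)^2=a_3a_4(x_3-x_4)^2 .
\end{equation}
The same computation for the $\xi_i$, with the inner product in place of the
field product, gives $a_1a_2\,u\cdot u=a_3a_4\,v\cdot v$. Since $u$ and $v$ are
nonzero, it follows that $D>0$.

Let $t=a_1a_2(x_1-x_2)/(x_3-x_4)\in\F_{p^m}$. By \eqref{eq:quadratic} we have
$t^2=D$. As $m$ is odd, $\F_{p^m}$ contains no quadratic extension of $\F_p$, so
$t\in\F_p$. The definition of $t$ and \eqref{eq:quadratic} now give
\begin{equation}\label{eq:t}
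tv\equiv a_1a_2u,\qquad tu\equiv a_3a_4v\pmod p .
\end{equation}

\emph{Step 3: the lift.} Let $\lambda=At\in\Lambda$ and
$\eta_i=[\lambda\xi_i]$. We claim that
\begin{equation}\label{eq:eta}
\begin{aligned}
\eta_1-\eta_2&=Aa_3a_4\,v,\\
\eta_3-\eta_4&=Aa_1a_2\,u,\\
\eta_2-\eta_3&=a_1a_2a_4\,u-a_1a_3a_4\,v .
\end{aligned}
\end{equation}
These equations hold modulo $p$ by \eqref{eq:linear} and \eqref{eq:t}. Each has
the form $\eta_i-\eta_j=g$, where the entries of $g$ have absolute value less
than $2Q^3L=G$. By \eqref{eq:good}, the entries of $\eta_j+g$ lie in
$\{0,\dots,p-1\}$. This vector is congruent to $\eta_i$, so it equals $\eta_i$.
The claim follows.

\emph{Step 4: four collinear points on a sphere.} Choose a real number $\theta$
with $\theta^2=D$. If $D$ is a perfect square, choose the sign so that
$\theta\equiv t\pmod p$. In either case there is a ring homomorphism
$\Z[\theta]\to\F_p$ that sends $\theta$ to $t$. Define
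\[
\zeta_i=\eta_i+A\theta\,\xi_i\in\Z[\theta]^m\subset\mathbb{R}^m .
\]
The homomorphism sends $\zeta_i$ to $2\lambda x_i$, so the four points $\zeta_i$
are distinct. They have the same Euclidean norm, because the record
\eqref{eq:record} is constant. Finally, put $w=a_3a_4v+\theta u$. From
\eqref{eq:linear}, \eqref{eq:eta} and $\theta^2=D$ we obtain
\[
\zeta_1-\zeta_2=Aw,\qquad
\zeta_3-\zeta_4=\frac{A\theta}{a_3a_4}\,w,\qquad
\zeta_2-\zeta_3=\Bigl(\frac{\theta}{a_3}-a_1\Bigr)w .
\]
So the four points lie on a line. A line meets a Euclidean sphere in at most two
points, and we have a contradiction.
\end{proof}

\begin{lemma}\label{lem:parameters}
Let $Q\ge2$ and $J\ge1$ be integers, and put $\beta=\log(64JQ^3)$. Suppose that
$\ell=\log n\ge10^4J\beta$, and put $T=\sqrt{J\beta\ell}$. Then there are a
prime $p\ge64JQ^3$ and an odd $m\ge1$ such that the right side of
\eqref{eq:size} is at least $n$ and $p^{2m+1}\le n^2e^{52T}$.
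\end{lemma}

\begin{proof}
Put $\sigma=T/J$. We have $\beta>6$, and the hypothesis gives
\[
\sigma\ge100\beta,\qquad T\le\ell/100,\qquad \ell/\sigma=T/\beta\ge100 .
\]
By Bertrand's postulate there is a prime $p$ with $\sigma\le\log p\le\sigma+1$.
In particular $p\ge e^\beta=64JQ^3$. Let $m$ be the least odd integer with
\[
m(\log p-\beta)\ge\ell+20T .
\]
Then $m\le1.2\ell/(0.99\sigma)+2\le2\ell/\sigma=2T/\beta$. It follows that
$4m\le8J\sigma$, so $\log(4m)\le\beta+\log\sigma\le\sigma$. Since also
$2\log p\le3\sigma$, we get
\[
(4J+1)\log(4mp^2)\le5J\cdot4\sigma=20T .
\]
So the logarithm of the right side of \eqref{eq:size} is at least $\ell$. By the
minimality of $m$,
\[
m\log p\le\ell+20T+m\beta+2\log p\le\ell+25T .
\]
As $\log p\le2T$, this gives $(2m+1)\log p\le2\ell+52T$.
\end{proof}

Theorem~\ref{th:main} settles only the leading term. We do not know whether the
error term in \eqref{eq:main} can be made bounded for every fixed $q$. Nor do we
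know whether stabilizer codes attain the coefficient $2$ for fixed $q\ge3$.

\section{Maximal Length of Double Error-correcting Codes}

Let $N_q(r)$ be the largest $n$ for which there is an $((n,K,5))_q$ code with
$K>1$ and redundancy at most $r$. Keeping only the last term of the sum in
\eqref{eq:hamming} gives
\begin{equation}\label{eq:length}
N_q(r)\le1+\frac{\sqrt2\,q^{r/2}}{q^2-1}.
\end{equation}
The case $r=8$ is that of MDS codes. There \eqref{eq:length} is essentially the
length bound of Aly~\cite{aly07}. We consider larger redundancies.

\subsection{Large Redundancy}

\begin{lemma}
There is an absolute constant $C'$ such that, for all integers $q\ge2$ and all
$r\ge C'q^6$,
\[
q^{\,r/2-C'q^3\sqrt r}\le N_q(r)\le q^{\,r/2}.
\]
\end{lemma}

\begin{proof}
The upper bound holds because the sum in \eqref{eq:hamming} is at least $n^2$.
For the lower bound, let $C$ be the constant of Theorem~\ref{th:main}, and put
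$s=r/2-Cq^3\sqrt r$ and $n=\lfloor q^s\rfloor$. If $C'$ is large enough, then
$s\ge r/4$ and $\log_qn\ge s-1\ge Cq^6$. Theorem~\ref{th:main} then gives a code
of length $n\ge q^{s-1}$ and redundancy at most $2s+Cq^3\sqrt s\le r$.
\end{proof}

\subsection{Redundancy Sixteen}

At one fixed redundancy, a known classical code shows that \eqref{eq:length} is
sharp up to a factor $\sqrt2+o(1)$ as $q$ tends to infinity through prime
powers. The code is a twisted tensor product code; see~\cite{betten}, and compare
\cite{dumer}. We check that it is self-orthogonal.

\begin{lemma}
For every prime power $q\ge3$ there is a pure $[[q^6,q^6-16,\ge5]]_q$ stabilizer
code. Hence $N_q(16)\ge q^6$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the $\F_{q^6}$-span of the eight functions
\[
x\mapsto x^{\epsilon_0+\epsilon_1q^2+\epsilon_2q^4},
\qquad\epsilon_0,\epsilon_1,\epsilon_2\in\{0,1\},
\]
on $\F_{q^6}$. The exponents are distinct and less than $q^6$, so
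$\dim\mathcal P=8$. The space is closed under $f\mapsto f^{q^2}$. By Galois
descent, its $\F_{q^2}$-valued functions span it and form a linear $[q^6,8]$
code $\mathcal B$ over $\F_{q^2}$.

Given distinct $x_1,\dots,x_4\in\F_{q^6}$, the function
$(x-x_2)(x-x_3)^{q^2}(x-x_4)^{q^4}$ lies in $\mathcal P$. It vanishes at
$x_2,x_3,x_4$ but not at $x_1$. So $\mathcal B$ has dual distance at least $5$.

In coordinates over $\F_{q^2}$, every function in $\mathcal P$ is a polynomial
of degree at most $3$ in three variables. For $f,g\in\mathcal B$, the product
$fg^q$ therefore has degree at most $3(q+1)<3(q^2-1)$. Each of its monomials has
some exponent below $q^2-1$, so it sums to zero over $\F_{q^2}^3$. Thus
$\mathcal B$ is Hermitian self-orthogonal.

A Hermitian self-orthogonal $[n,k]$ code over $\F_{q^2}$ with dual distance at
least $d$ yields an $[[n,n-2k,\ge d]]_q$ stabilizer code that is pure to
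$d$~\cite{ketkar06}. This gives the claim.
\end{proof}

\newpage
\section{Appendix}

\section*{Codes of Arbitrary Fixed Distance $d$}

Let $A_Q(N,d)$ be the largest size of a classical code of length $N$ and
distance $d$ over $Q$ letters. Following~\cite{yd}, define its redundancy
coefficient by
\[
c(Q,d)=\liminf_{N\to\infty}\frac{N-\log_QA_Q(N,d)}{\log_QN}.
\]

\begin{theorem}\label{th:transfer}
For every $d\ge3$ there is an integer $b$ such that, for every fixed integer
$q\ge2$,
\[
\Bigl\lfloor\frac{d-1}2\Bigr\rfloor
\le\liminf_{n\to\infty}\frac{r_q(n,d)}{\log_qn}\le c(q^b,d).
\]
\end{theorem}

\begin{proof}
The first inequality follows from Theorem~\ref{th:hamming}. For the second, take
the incidence graph of a projective plane of order at least $d-2$. Let $b$ be
its number of vertices, and put $Q=q^b$. Apply Lemma~\ref{lem:graph} to $N$
disjoint copies of this graph, and regard each label as a word of length $N$
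over the alphabet $\Z_q^b$.

An error of weight between $1$ and $d-1$ changes between $1$ and $d-1$ letters
of this word. So the basis vectors labeled by a classical code of distance $d$
span a pure quantum code of length $n=bN$ and distance at least $d$. For a
largest classical code, the redundancy of this quantum code is
$b(N-\log_QA_Q(N,d))$. Since $\log_qn=b\log_QN+O(1)$, the claim follows.
\end{proof}

Yekhanin's theorem~\cite{yekhanin} gives $c(Q,d)\le d-3$ for all $Q\ge2$ and
$d\ge4$. At $d=5$ the two sides of Theorem~\ref{th:transfer} therefore agree, in
accordance with Theorem~\ref{th:main}. For $d\ge6$ this leaves a gap between
$\lfloor(d-1)/2\rfloor$ and $d-3$. We have not determined whether the quantum
Hamming bound is sharp to first order at those distances.

\end{document}
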